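# A SHORT PROOF OF UNIFORM CONVERGENCE RATES FOR KERNEL AVERAGES WITH STRONG MIXING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the uniform rate $(\ln n/(nh^d))^{1/2}$ for kernel averages of stationary strong mixing data. We assume the moment, density, mixing, and kernel conditions of Hansen (2008) and a polynomial lower bound on the bandwidth. One inequality gives both weak and almost sure convergence, uniformly over all of $R^d$. Hansen's almost sure theorem follows as stated. His weak convergence theorem is false for some parameter values when the response is unbounded. We prove it for every parameter value at which it is true and give counterexamples at the others.

## 1. INTRODUCTION

This paper gives a new proof of the main results of Hansen (2008), the weak and almost sure uniform convergence rates for kernel averages of strong mixing data. We refer to his Theorems 2 and 3 as H2 and H3, and to their extensions to unbounded sets as H4 and H5.

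Earlier uniform rates under strong mixing include those of Liebscher (1996), Masry (1996), Bosq (1998), and Fan and Yao (2003). Hansen's results were carried to heterogeneous data by Kristensen (2009) and to fixed designs by Matsuoka and Torrent (2026). Empirical process methods are available under absolute regularity (Escanciano, 2020) and under geometric strong mixing (Alvarez and Pinto, 2023; Dedecker, Kroll, Merlevède, and Wendler, 2026). Neither condition follows from Hansen's assumptions.

The established proof under those assumptions covers a bounded region with a grid and controls the oscillation of the kernel by a second kernel. At each grid point it applies the exponential inequality of Liebscher (1996), which rests on a coupling argument of Rio (1995). Almost sure convergence then requires a different truncation, and unbounded regions require a separate tail argument.

Our proof uses no coupling, no quoted exponential inequality, no second kernel, and no tail argument. It expands the kernel over dyadic cubes and applies one elementary lemma at each scale. Its only outside inputs are Davydov's covariance inequality and the ergodic theorem. The lemma incurs the mixing error once for a whole family of functions, instead of once for each grid point. As a result the size of the region never enters, and H2–H5 are treated together.

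One qualification is unavoidable: **H2 is false as printed**, even for independent data. We find the largest bandwidth exponent for which its conclusion holds. This proves H2 for exactly those parameter values at which it is true, which include all cases with a bounded response. H3 and H5 are proved in full.

Several ingredients are borrowed. The variance bound is Hansen's Theorem 1, which follows Fan and Yao (2003), written in a scale-free form. Replacing coupling by a martingale approximation of blocks appears in Dedecker and Merlevède (2016), and the exponential supermartingale is of the kind used by Freedman (1975). Rio (2017) uses random signs to sum covariances over a family of functions, and our dimension-free bound is closely related to the Hilbert space covariance inequality of Dehling and Philipp (1982). The dyadic expansion is a standard form of chaining. Our contribution is the way these are combined in Lemma 2 and Theorem 1, together with the counterexamples.

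The general results are in Section 2. Section 3 deduces Hansen's theorems and a rate for density estimation. All proofs are collected in the Appendix.

Throughout, $\|\cdot\|$ is the maximum norm on $R^d$ and $\|\xi\|_r$ is the $L^r$ norm of a random variable. The constant $C$ may change from line to line. It depends only on $d$, the constants in the assumptions, and an upper bound for $h$.

## 2. GENERAL RESULTS

### 2.1. Assumptions and a Variance Bound

For observations $(Y_i,X_i)\in R\times R^d$ and a bounded sequence of bandwidths $h=h_n>0$, set

$$
\hat\Psi(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\left(\frac{x-X_i}{h}\right),
\qquad
a_n=\left(\frac{\ln n}{nh^d}\right)^{1/2}.
$$

**Assumption 1.** $|K|\le\bar K$, $\int|K|\le\mu$, and $|K(u)-K(u')|\le\Lambda\|u-u'\|$ for all $u,u'\in R^d$.

This is implied by Hansen's Assumptions 1 and 3. They require a bounded integrable kernel that is either Lipschitz with compact support or has a bounded, decaying derivative. The next condition is his Assumption 2.

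**Assumption 2.** The sequence $(Y_i,X_i)$ is strictly stationary. For some $s>2$, $\mathrm E|Y_0|^s<\infty$ and the strong mixing coefficients obey

$$
\alpha_m\le Am^{-\beta},\qquad \beta>\frac{2-2/s}{1-2/s}. \tag{1}
$$

The density $f$ of $X_0$ satisfies

$$
f(x)\le B_0,\qquad \mathrm E(|Y_0|^s\mid X_0=x)f(x)\le B_1. \tag{2}
$$

For some $j^*\ge1$ and all $j\ge j^*$, the density $f_j$ of $(X_0,X_j)$ satisfies

$$
\mathrm E(|Y_0Y_j|\mid X_0=x,X_j=x')f_j(x,x')\le B_2. \tag{3}
$$

The value $s=\infty$ is allowed and means that $Y_i$ is bounded. In that case the second bound in (2) is dropped, and formulas involving $s$ are read as limits.

**LEMMA 1.** *Under Assumption 2, if $g$ is measurable with $|g|\le b$ and $\int|g|\le v$, then for every $m\ge1$,*

$$
\operatorname{Var}\left(\sum_{i=1}^mY_ig(X_i)\right)\le Cmbv .
$$

### 2.2. A Maximal Inequality

Write

$$
S(g)=\sum_{i=1}^n\{Y_ig(X_i)-\mathrm EY_ig(X_i)\}.
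$$

**LEMMA 2.** *Suppose that Assumption 2 holds and $|Y_i|\le\tau$. Let $g_1,g_2,\ldots$ be measurable functions on $R^d$ such that*

$$
|g_k|\le b,\qquad \int|g_k|\le v,\qquad \sum_k|g_k|\le D. \tag{4}
$$

*Then for every integer $m\ge1$ there is a random variable $R\ge0$ with*

$$
\sup_k|S(g_k)|\le C\left(\frac{nv}{m\tau}+b\tau m\ln(2m)\right)+R,
\qquad
\mathrm ER\le Cn\tau Dm^{-\beta}.
$$

Here $m$ is a block length, and $C$ does not depend on $n,m,\tau,b,v$, or $D$. The family may be infinite, because its size matters only through the overlap $D$.

### 2.3. Weak and Almost Sure Uniform Convergence

Define

$$
\theta^*=\frac{\beta(1-2/s)-1}{\beta+1},
\qquad
\theta^{**}=\frac{\beta(1-2/s)-3+2/s}{\beta+1}. \tag{5}
$$

By (1), $0<\theta^*<1$.

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold and $\beta>d$.*

*(a) If $h^{-d}=O((n/\ln n)^{\theta^*})$, then*

$$
\sup_{x\in R^d}|\hat\Psi(x)-\mathrm E\hat\Psi(x)|=O_p(a_n).
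$$

*(b) If $h^{-d}=O(n^\theta)$ for some $\theta<\theta^{**}$, then the same supremum is $O(a_n)$ almost surely.*

As $\beta\to\infty$, both exponents tend to $1-2/s$. This is the exponent in the bandwidth condition of Einmahl and Mason (2005) for independent data.

### 2.4. Sharpness of the Bandwidth Condition

The exponent in part (a) cannot be increased. We make no such claim for part (b).

**THEOREM 2.** *Let $d\ge1$ and $2<s\le\infty$, and let $\beta$ satisfy the inequality in (1). Take $h^d=n^{-\theta}$ with*

$$
\theta^*<\theta<\theta^*+\frac1{\beta+1}. \tag{6}
$$

*There are a compactly supported kernel and a process with $X_i$ uniform on $[0,1]^d$ that satisfy Assumptions 1 and 2, and for which $\sup_{\|x\|\le1}|\hat\Psi(x)-\mathrm E\hat\Psi(x)|$ is not $O_p(a_n)$.*

Theorem 2 plays no part in the proof of Theorem 1.

## 3. APPLICATIONS

### 3.1. Hansen's Theorems

We first recall the statements. Each is made under Hansen's Assumptions 1–3 and involves a parameter $q>0$.

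H2 asserts the rate $O_p(a_n)$ uniformly over $\|x\|\le c_n=O((\ln n)^{1/d}n^{1/2q})$, provided that $\ln n/(n^{\theta_2}h^d)\to0$, where

$$
\beta>\frac{1+(s-1)(1+d/q+d)}{s-2},
\qquad
\theta_2=\frac{\beta-1-d-d/q-(1+\beta)/(s-1)}{\beta+3-d-(1+\beta)/(s-1)}. \tag{7}
$$

Let $\phi_n=(\ln\ln n)^2\ln n$. H3 asserts the almost sure rate $O(a_n)$ uniformly over $\|x\|\le c_n=O(\phi_n^{1/d}n^{1/2q})$, provided that $\phi_n^2/(n^{\theta_3}h^d)=O(1)$, where

$$
\beta>\frac{2+s(3+d/q+d)}{s-2},
\qquad
\theta_3=\frac{\beta(1-2/s)-2/s-3-d/q-d}{\beta+3-d}. \tag{8}
$$

H4 and H5 extend these two conclusions to $R^d$ when $q\ge d$, under additional tail conditions on the data and the kernel.

**THEOREM 3.**

*(a) H3 and H5 hold as stated. The hypotheses of H3 already give uniformity over $R^d$.*

*(b) Fix $(d,s,\beta,q)$ satisfying (7). Then H2 holds for these parameters if and only if $\theta_2\le\theta^*$. This inequality always holds when $s=\infty$. Whenever it holds, the hypotheses of H2 give uniformity over $R^d$, so H4 holds too.*

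When $\theta_2>\theta^*$, Theorem 1(a) shows that H2 and H4 become correct once $\theta_2$ is replaced by $\theta^*$.

A small example shows the need for a correction. Let the data be i.i.d. with $d=1$ and $X_i$ uniform on $[0,1]$. Let $Y_i$ be symmetric and independent of $X_i$, with $P(|Y_i|>y)=y^{-4}$ for $y\ge1$. Take $K(u)=\max(1-|u|,0)$ and $h=n^{-3/4}$. The hypotheses of H2 hold with $s=3$, $q=1$, $\beta=39$, and $c_n=1$, since $\theta_2=16/21>3/4$.

With probability tending to $1-1/e$, the largest $|Y_i|$ exceeds $n^{1/4}=nh$. For at least one of the two equally likely signs of that observation, $|\hat\Psi(X_i)|\ge1$. Since $\mathrm E\hat\Psi(x)=0$ for all $x$, the uniform error does not even tend to zero in probability, although $a_n\to0$.

The gap in the original proof follows its equation (A.7). There Markov's inequality bounds the truncation error at a fixed $x$, but a bound on the supremum over $x$ is needed.

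### 3.2. Density Estimation

Let $\hat f$ denote $\hat\Psi$ with $Y_i=1$.

**THEOREM 4.** *Suppose that Assumptions 1 and 2 hold with $Y_i=1$, $s=\infty$, and $\beta>\max(2,d)$. Let $K$ be symmetric with $\int K=1$ and $\int\|u\|^2|K(u)|\,du<\infty$, and let $f$ have bounded continuous second derivatives. Then for $h=(\ln n/n)^{1/(d+4)}$,*

$$
\sup_{x\in R^d}|\hat f(x)-f(x)|=O_p\left((\ln n/n)^{2/(d+4)}\right).
$$

For comparison, Hansen (2008, Thm. 6) obtains this rate on bounded sets when $\beta>1+2d$.

## APPENDIX

We use Davydov's inequality in the following form (Hall and Heyde, 1980, Thm. A.5 and Cor. A.2). If $\xi$ is a function of the observations up to time $i$, and $\xi'$ is a function of those from time $i+m$ on, then

$$
|\operatorname{Cov}(\xi,\xi')|\le8\alpha_m^{1-2/r}\|\xi\|_r\|\xi'\|_r,
\qquad 2<r\le\infty. \tag{A.1}
$$

**Proof of Lemma 1.** Put $\xi_i=Y_ig(X_i)$, $c_j=|\operatorname{Cov}(\xi_0,\xi_j)|$, and $\delta=2-2/s>1$. By (2), $\|\xi_0\|_r\le Cb^{1-1/r}v^{1/r}$ for $1\le r\le s$.

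The case $r=2$ gives $c_j\le Cbv$ for all $j$. The case $r=1$ and (3) give $c_j\le Cv^2$ for $j\ge j^*$. The case $r=s$, with (1) and (A.1), gives $c_j\le Cv^2(b/(vj))^\delta$ for $j\ge1$. Hence

$$
\sum_{j\ge0}c_j\le Cj^*bv+Cv^2\int_0^\infty\min\left\{1,\left(\frac b{vu}\right)^\delta\right\}du\le Cbv .
$$

The variance is at most $2m$ times this sum. ∎

**Proof of Lemma 2.** Cut $\{1,\ldots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. We treat odd and even blocks separately, and $g_k$ and $-g_k$ separately. It is therefore enough to bound from above the sum over the blocks $I_1,I_2,\ldots$ of one parity.

Let $\mathcal F_j$ be generated by the observations in $I_1,\ldots,I_{j-1}$. These precede $I_j$ by more than $m$ periods. Set $t=(2m\tau b)^{-1}$ and

$$
U_{jk}=t\sum_{i\in I_j}\{Y_ig_k(X_i)-\mathrm EY_ig_k(X_i)\},
\qquad
W_{jk}=e^{U_{jk}}-1 .
$$

Since $|U_{jk}|\le1$, we have $|W_{jk}|\le2|U_{jk}|$ and $U_{jk}\le W_{jk}\le U_{jk}+U_{jk}^2$. So (4) and Lemma 1 give

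$$
\sum_k|W_{jk}|\le4t\tau D|I_j|,
\qquad
0\le\mathrm EW_{jk}\le Ct^2bv|I_j| . \tag{A.2}
$$

Now write

$$
\sum_jU_{jk}=\sum_j\mathrm EW_{jk}+\sum_j\Delta_{jk}+M_k, \tag{A.3}
$$

where

$$
\Delta_{jk}=\mathrm E(W_{jk}\mid\mathcal F_j)-\mathrm EW_{jk},
\qquad
M_k=\sum_j\{U_{jk}-\mathrm E(W_{jk}\mid\mathcal F_j)\}.
$$

The first term of (A.3) is at most $Ct^2bvn$.

For the second term, let $\varepsilon_k$ be independent random signs, independent of the data, and let $\mathrm E_\varepsilon$ average over them. The identity $\Delta_{jk}=\mathrm E_\varepsilon(\varepsilon_k\sum_{k'}\varepsilon_{k'}\Delta_{jk'})$ shows that

$$
\sup_k|\Delta_{jk}|\le\mathrm E_\varepsilon\Big|\sum_k\varepsilon_k\Delta_{jk}\Big| .
$$

For fixed signs, the sum on the right is $\Delta=\mathrm E(V\mid\mathcal F_j)-\mathrm EV$, where $V=\sum_k\varepsilon_kW_{jk}$. By (A.1),

$$
\mathrm E|\Delta|=\operatorname{Cov}(\operatorname{sign}\Delta,V)\le8\alpha_m\|V\|_\infty .
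$$

Using (A.2) and summing over $j$, we obtain

$$
\mathrm E\sum_j\sup_k|\Delta_{jk}|\le32\,t\tau Dn\,\alpha_m . \tag{A.4}
$$

For the third term, put $w=\mathrm E(W_{jk}\mid\mathcal F_j)$. Then $\mathrm E(e^{U_{jk}-w}\mid\mathcal F_j)=(1+w)e^{-w}\le1$, so successive conditioning gives $\mathrm Ee^{M_k}\le1$. With $\psi(u)=e^u-1-u\ge0$, it follows that

$$
\sum_k\mathrm E\psi(M_k)\le-\sum_k\mathrm EM_k=\sum_{j,k}\mathrm EW_{jk}\le4t\tau Dn . \tag{A.5}
$$

Let $r=2+\beta\ln m$. Every real $u$ satisfies $u\le r+e^{-r}\psi(u)$, because $u-r\le e^{u-r-1}\le e^{-r}\psi(u)$ when $u\ge2$. Apply this to $M_k$ in (A.3):

$$
\sup_k\frac1t\sum_jU_{jk}
\le Ctbvn+\frac rt+\frac1t\Big(\sum_j\sup_k|\Delta_{jk}|+e^{-r}\sum_k\psi(M_k)\Big).
$$

By the choice of $t$ and $r$, the first two terms have the required form. By (A.4), (A.5), and (1), the last has expectation at most $Cn\tau Dm^{-\beta}$. ∎

**Proof of Theorem 1.** We truncate $Y_i$, expand the kernel over dyadic cubes, and apply Lemma 2 at each scale.

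*Step 1: Truncation.* Let $\tau=(a_nh^d)^{-1/(s-1)}$. Since $a_nh^d\to0$, we have $\tau\ge1$ for large $n$. If $s=\infty$, rescale so that $|Y_i|\le1=\tau$. Otherwise,

$$
|y|1(|y|>\tau)\le\tau^{1-s}|y|^s=a_nh^d|y|^s .
$$

Replacing $Y_i$ by $Y_i1(|Y_i|\le\tau)$ thus changes $\hat\Psi(x)-\mathrm E\hat\Psi(x)$, at every $x$, by at most

$$
\bar Ka_n\Big(\frac1n\sum_{i=1}^n|Y_i|^s+\mathrm E|Y_0|^s\Big).
$$

By the ergodic theorem this is $O(a_n)$ almost surely. Truncation preserves Assumption 2 with the same constants, so we may assume $|Y_i|\le\tau$.

*Step 2: Expansion.* For $l\ge0$, let $\mathcal Q_l$ be the partition of $R^d$ into half-open dyadic cubes of side $2^{-l}$. For $Q\in\mathcal Q_l$ define

$$
K_Q(u)=2^{ld}\int_QK(z-u/h)\,dz .
$$

Put $g_Q=K_Q$ if $l=0$. If $l\ge1$, put $g_Q=K_Q-K_{Q'}$, where $Q'\in\mathcal Q_{l-1}$ contains $Q$. The Lipschitz condition and the bound on $K$ give the first of the following inequalities, and integrability gives the other two:

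$$
|g_Q|\le C2^{-l},
\qquad
\int|g_Q|\le2\mu h^d,
\qquad
\sum_{Q\in\mathcal Q_l}|g_Q|\le2\mu2^{ld}. \tag{A.6}
$$

The sum of $g_Q(u)$ over the cubes containing $x/h$ telescopes and converges to $K((x-u)/h)$, uniformly in $u$. Hence

$$
\sup_{x\in R^d}|\hat\Psi(x)-\mathrm E\hat\Psi(x)|
\le\frac1{nh^d}\sum_{l\ge0}\sup_{Q\in\mathcal Q_l}|S(g_Q)| . \tag{A.7}
$$

*Step 3: Summation.* Substituting the definitions of $a_n$ and $\tau$ gives

$$
p_n:=\frac{\tau(a_n\tau)^\beta}{a_nh^d}
=\left[\left(\frac{\ln n}{n}\right)^{\theta^*}h^{-d}\right]^\kappa,
\qquad
\kappa=\frac{\beta+1}{2-2/s}.
$$

So $p_n$ is bounded in case (a). It is summable in case (b), because $\theta^{**}=\theta^*-1/\kappa$. In both cases $(a_n\tau)^\beta=p_na_nh^d/\tau\to0$, and thus $1\le(a_n\tau)^{-1}\le n$ for large $n$.

Since $\beta>d$, we can fix $\gamma\in(d/\beta,1)$. Apply Lemma 2 to $(g_Q)_{Q\in\mathcal Q_l}$, with the bounds (A.6) and block length

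$$
m_l=\left\lceil\frac{2^{\gamma l}}{a_n\tau}\right\rceil .
$$

Because $\ln(2m_l)\le C(l+1)\ln n$ and $a_n^{-1}\ln n=nh^da_n$, the result is

$$
\frac{\sup_{Q\in\mathcal Q_l}|S(g_Q)|}{nh^da_n}
\le C\left(2^{-\gamma l}+(l+1)2^{-(1-\gamma)l}\right)+R_{nl},
\qquad
\mathrm ER_{nl}\le Cp_n2^{-(\gamma\beta-d)l},
$$

with $R_{nl}\ge0$. All three series in $l$ converge. With $R_n=\sum_lR_{nl}$, (A.7) becomes

$$
\sup_{x\in R^d}|\hat\Psi(x)-\mathrm E\hat\Psi(x)|\le a_n(C+R_n),
\qquad
\mathrm ER_n\le Cp_n .
$$

In case (a), $R_n=O_p(1)$ by Markov's inequality. In case (b), $\sum_n\mathrm ER_n<\infty$, so $R_n\to0$ almost surely. ∎

**Proof of Theorem 2.** We build a process with occasional long runs during which $X_i$ barely moves. By (5) and (6), the inequalities

$$
\frac{\lambda(1-2/s)}{\beta+1}>\theta,
\qquad
\frac{1+\lambda/s}{\beta+1}>\frac{1-\theta}2 \tag{A.8}
$$

hold at $\lambda=\beta$. Fix $\lambda\in(0,\beta)$ for which they still hold, and put $\eta=\lambda(1-2/s)$.

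*Construction.* Take mutually independent variables $L_t,\varepsilon_t,Z_t,V_t$, indexed by the integers $t$. Here $L_t$ is a positive integer with $P(L_t\ge\ell)=\ell^{-\beta-1}$, $\varepsilon_t$ is a random sign, and $Z_t,V_t$ are uniform on $[0,1)^d$.

Call $\{t,\ldots,t+L_t-1\}$ the run starting at $t$. Almost surely, each $i$ lies in at least one and at most finitely many runs. Let $T_i$ be the start of the longest of these, taking the latest in case of a tie. Set

$$
N_i=L_{T_i},
\qquad
Y_i=\varepsilon_{T_i}N_i^{\lambda/s},
\qquad
X_i=Z_{T_i}+N_i^{-\eta/d}V_i\pmod 1 .
$$

Let $K\ge0$ be Lipschitz and compactly supported, with $K(u)\ge1$ for $\|u\|\le1$.

*Verification of Assumption 2.* The process is strictly stationary. Also,

$$
P(N_0\ge\ell)\le\sum_{k\ge1}\max(k,\ell)^{-\beta-1}\le2\ell^{-\beta},
$$

so $\mathrm EN_0^\lambda<\infty$.

Condition on all the $L_t$ and $\varepsilon_t$. Then $X_0$ is uniform, so it is independent of $Y_0$, and the moment condition and (2) follow. For $j\ge1$, the conditional density of $(X_0,X_j)$ is at most $1$ if $T_0\ne T_j$ and at most $N_0^\eta$ if $T_0=T_j$. The left side of (3) is therefore at most

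$$
\mathrm E|Y_0Y_j|+\mathrm EN_0^{2\lambda/s+\eta}\le2\mathrm EN_0^\lambda .
$$

To check (1), recompute the observations at times $i\ge m$ using only runs that start at $t\ge1$. The result is independent of the observations at times $i\le0$. It agrees with the original unless a run starting at some $t\le0$ contains $m$. Hence $\alpha_m\le\sum_{k>m}k^{-\beta-1}\le m^{-\beta}$.

*Failure of the rate.* Let $\ell=\lceil n^{1/(\beta+1)}\rceil$. Consider the event that exactly one run of length at least $\ell$ meets $\{1,\ldots,n\}$, and that its start $t$ lies in $[1,n/2]$. Its probability tends to $1/(2e)$, because $nP(L_0\ge\ell)\to1$ and $P(N_1\ge\ell)\to0$.

On this event, for large $n$, we have $T_i=t$ for $i=t,\ldots,t+\ell-1$. By (A.8), the corresponding $X_i$ lie, modulo one, in a cube of side $\ell^{-\eta/d}\le h$. So at least $2^{-d}\ell$ of them lie within $h$ of a point $x\in[0,1]^d$, which can be chosen without reference to the signs.

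The coefficient of $\varepsilon_t$ in $nh^d\hat\Psi(x)$ is then at least $2^{-d}\ell^{1+\lambda/s}$. Given all the other variables, with probability at least $1/2$,

$$
\frac{|\hat\Psi(x)|}{a_n}\ge\frac{2^{-d}\ell^{1+\lambda/s}}{(n^{1-\theta}\ln n)^{1/2}} .
$$

The right side tends to infinity by (A.8), while the function $\mathrm E\hat\Psi$ vanishes identically by symmetry. ∎

**Proof of Theorem 3.** Hansen's assumptions imply Assumptions 1 and 2. Condition (7) implies $\beta>d$ and $0<\theta_2<1$. Condition (8) implies $\beta>d$ and $0<\theta_3<1$.

(a) By (8),

$$
(\beta+1)\theta_3=\beta(1-2/s)-2/s-3-d/q-d+(d-2)\theta_3<\beta(1-2/s)-3 .
$$

Thus $\theta_3<\theta^{**}$. The bandwidth condition of H3 gives $h^{-d}=O(n^{\theta_3})$, so Theorem 1(b) applies.

(b) If $\theta_2\le\theta^*$, the bandwidth condition of H2 gives $h^{-d}=o(n^{\theta^*}/\ln n)$, so Theorem 1(a) applies. When $s=\infty$,

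$$
(\beta+1)\theta_2=\beta-1-d-d/q+(d-2)\theta_2<\beta-1,
$$

and so $\theta_2<\theta^*$.

If $\theta_2>\theta^*$, choose $\theta<\theta_2$ satisfying (6). The example of Theorem 2, with $c_n=1$, meets every hypothesis of H2 and violates its conclusion. ∎

**Proof of Theorem 4.** Since $\beta>\max(2,d)\ge1+d/2$, we have $\theta^*=(\beta-1)/(\beta+1)>d/(d+4)$. Theorem 1(a) therefore applies, and $a_n=h^2$. A second-order Taylor expansion in $\mathrm E\hat f(x)=\int K(u)f(x-hu)\,du$ shows that the bias is $O(h^2)$ uniformly in $x$. ∎
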